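# The Number of Pilot Parameters Needed by a Reflection Boundary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boundary correction of Zhang, Karunamuni, and Jones (1999) reflects a transformation of the data, tuned by one pilot parameter. Li (2015) proved its uniform convergence, asked for a feasible version of higher order, and argued that higher orders require ever more pilot information. I determine how much is required. Suppose that the transformation is continuous with at most $m$ monotone pieces, the reflected points have nonnegative weights, and there are $k$ pilot parameters. For smooth densities bounded away from zero, the best uniform bias is of exact order $h^r$, where $r=(m+1)k+1$. The lower bound holds for compactly supported Lipschitz kernels that vanish to finite order at the ends of their support. It covers pilots that are continuous functionals of the density. A matching risk bound covers arbitrary pilot estimators when the correction is local and semialgebraic. With a kernel of sufficient order, an explicit feasible estimator attains the uniform rate $h^r+\sqrt{\log n/(nh)}$. Thus each pilot gains two orders for monotone transformations, while one bandwidth-dependent pilot gives any prescribed order if the transformation may fold.

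**Keywords:** Kernel density estimation, boundary effects, generalized reflection, pilot estimation, lower bounds.

**JEL Classification:** C13, C14

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are drawn independently from a density $f$ that is smooth on $[0,1]$ but may jump at the endpoints. Within one bandwidth $h$ of a jump, the kernel estimator

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right) \tag{1.1}$$

is generally inconsistent. Reflecting the sample restores consistency but leaves a bias of order $h$ (Schuster, 1985, Cline and Hart, 1991). Zhang, Karunamuni, and Jones (1999, ZKJ below) reduce the bias to $O(h^2)$ by adding the pseudodata $-g(X_i)$, where

$$g(u)=u+du^2+Ad^2u^3,\qquad d=f'(0)/f(0),\qquad A>1/3. \tag{1.2}$$

The pilot parameter $d$ must be estimated. Karunamuni and Zhang (2008) refine this step, and Li (2015) proves the uniform rate $h^2+\sqrt{\log n/(nh)}$ under restrictions on the pilot bandwidth.

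Li ends by asking how far the method can go with kernels of higher order. Li's conditions on $g$ for bias $O(h^3)$ still involve only $d$, whereas those for $O(h^4)$ also involve $f''(0)$ and $f'''(0)$. Li infers that higher orders demand more information about $f$, and leaves the construction of a feasible estimator open.

Other methods are known to reach any order at a boundary. They include boundary kernels (Gasser, Müller, and Mammitzsch, 1985, Bertin, El Kolei, and Klutchnikoff, 2018) and the estimators of Bearse and Rilstone (2009) and Pinkse and Schurter (2020). Closest to the present setting, Mynbaev and Martins-Filho (2019) combine several reflections with weights of both signs and need no pilot. The ZKJ method keeps one kernel and only adds positive mass outside the interval. I know of no earlier lower bound on the number of pilots that such a correction needs.

This paper finds that number. I allow continuous transformations with $m$ monotone pieces and nonnegative weights on the reflected points. Under the regularity conditions of Section 2, the best bias order with $k$ pilots is

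$$r=(m+1)k+1. \tag{1.3}$$

For monotone transformations this equals $2k+1$, and no weights are needed. In particular, Li's third-order transformation has the best order possible for a monotone transformation with one pilot. For non-monotone transformations, however, the number of pilots need not grow with the order. An elliptic arc with suitable weights gives bias $O(h^4)$ from one bandwidth-dependent pilot. With more folds, one pilot gives any order even without weights.

The lower bound combines a count of sign changes, as in the theory of Chebyshev systems (Karlin and Studden, 1966), with the waist theorem of Gromov (2003). The idea of using topology to limit what continuously selected parameters can achieve comes from DeVore, Howard, and Micchelli (1989). Section 2 defines the estimators and states the results, and Section 3 concludes. The proofs are in the Appendix.

## 2 Reflection schemes and their best bias order

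I treat the endpoint $0$ and write $\|\cdot\|$ for the supremum norm on $[0,1/2]$. The other half of the interval is handled symmetrically, with its own pilots. Transformations are written in units of the bandwidth.

Let $k,m\geqslant1$ be integers. A *$(k,m)$-scheme* assigns two functions from $[0,\infty)$ to $[0,\infty)$ to each $\theta\in\mathbb R^k$ and $h\in(0,1/2)$. The weight $w_{\theta,h}$ is bounded and Borel. The transformation $g_{\theta,h}$ is continuous, and it is weakly monotone on each of at most $m$ intervals that partition $[0,\infty)$. The associated estimator is

$$f_{n,\theta}(x)=\frac1{nh}\sum_{i=1}^nI(0\leqslant X_i\leqslant1)\left[K\left(\frac{x-X_i}h\right)+w_{\theta,h}\left(\frac{X_i}h\right)K\left(\frac xh+g_{\theta,h}\left(\frac{X_i}h\right)\right)\right]. \tag{2.1}$$

A *pilot functional* is a family of maps $f\mapsto\theta_h(f)\in\mathbb R^k$. It is *continuous* if each $\theta_h$ is continuous in the $C^\beta[0,1]$ norm, with $\beta$ as in Assumption B below. No uniformity in $h$ is required. A *pilot estimator* is any statistic $\hat\theta\in\mathbb R^k$. These give the infeasible and feasible estimators

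$$\tilde f=f_{n,\theta_h(f)},\qquad \hat f=f_{n,\hat\theta}.$$

A scheme is *local* if there is a constant $U$ such that, for all $\theta$ and $h$,

$$w_{\theta,h}\leqslant U,\qquad w_{\theta,h}(u)\,I(g_{\theta,h}(u)<1)=0\quad\text{for }u>U.$$

It is *semialgebraic* if the graphs of $w$ and $g$, as functions of $(u,\theta,h)$, are finite unions of sets defined by finitely many polynomial equations and inequalities. The ZKJ method has $w=1$ and $g_{\theta,h}(u)=u+\theta hu^2+A\theta^2h^2u^3\geqslant u/4$. It is therefore a local semialgebraic $(1,1)$-scheme.

**Assumption A.** *The observations are independent with common density $f$.*

**Assumption B.** *$f$ belongs to the class $\mathcal F$ of densities that, on $[0,1]$, have $\beta$ continuous derivatives and satisfy $f\geqslant c_0$ and $|f^{(j)}|\leqslant L$ for $0\leqslant j\leqslant\beta$. The integer $\beta\geqslant1$ and the constants $0<c_0<1<L$ are fixed.*

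**Assumption C.** *$K$ is symmetric and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and integrates to one. For some $\eta\in(0,1)$ and some integer $q\geqslant1$, $K$ belongs to $C^{q+1}[1-\eta,1]$, and its first nonzero left derivative at $1$ is the $q$th.*

**Assumption D.** *The bandwidth is nonrandom, with $h\to0$ and $nh/\log n\to\infty$.*

Assumption C covers every continuous, symmetric, piecewise polynomial kernel with support $[-1,1]$. I say that $K$ has *order at least $r$* if $\int u^jK(u)\,du=0$ for $1\leqslant j<r$.

The space of polynomials $p(u)=\sum_{j=0}^rp_ju^j$ is denoted by $\mathcal P_r$, and $|p|$ is the Euclidean norm of the coefficients. Positive constants $c$ and $C$ may change from line to line, but never depend on $n$, $h$ or $f$.

### 2.1 Lower bounds

Let $r=(m+1)k+1$. I test the bias against $k+1$ bumps. With $s_i=i\eta/(k+1)$, set

$$\psi_i(s)=\max\{(s-s_i)(s_{i+1}-s),0\}^{q+2},\qquad i=0,\ldots,k.$$

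Define the linear map $\Lambda_{\theta,h}:\mathcal P_r\to\mathbb R^{k+1}$ by

$$(\Lambda_{\theta,h}p)_i=\int_0^{1/h}w_{\theta,h}(u)\psi_i(g_{\theta,h}(u))p(u)\,du-\int_0^\eta\psi_i(s)p(-s)\,ds. \tag{2.2}$$

**Lemma 1.** *Under Assumptions A and C, there are continuous functions $\sigma_i$ on $[1-\eta,1]$ such that $\int_{1-\eta}^1\sigma_i(x)K(x+s)\,dx=\psi_i(s)$ for all $s\geqslant0$. If $K$ has order at least $r+1$ and $f$ is a polynomial of degree at most $r$ on $[0,1]$, then for each fixed $\theta$,*

$$\int_{1-\eta}^1\sigma_i(x)\left[Ef_{n,\theta}(hx)-f(hx)\right]dx=\big(\Lambda_{\theta,h}f(h\,\cdot)\big)_i. \tag{2.3}$$

*Proof.* See Appendix A.1. □

The next two lemmas show that small bias imposes $k+1$ independent constraints, and that $k$ continuously chosen parameters cannot meet them all.

**Lemma 2.** *There is $c_1>0$, depending only on $k$, $m$ and $\eta$, such that for every $(k,m)$-scheme and all $\theta$ and $h$, the $k+1$ singular values of $\Lambda_{\theta,h}$ are at least $c_1$.*

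*Proof.* See Appendix A.2. □

**Lemma 3.** *Let $\mathbb S$ be the unit sphere of $\mathcal P_r$. There is $c_2>0$, depending only on $k$, $m$ and $\eta$, with the following property. For every $(k,m)$-scheme, every $h$, $p^0\in\mathcal P_r$ and $\epsilon>0$, and every continuous $\vartheta:\mathbb S\to\mathbb R^k$, some $p\in\mathbb S$ satisfies*

$$\left|\Lambda_{\vartheta(p),h}(p^0+\epsilon p)\right|\geqslant c_2\epsilon.$$

*Proof.* See Appendix A.3. □

**Theorem 1.** *Under Assumptions A–D, for every $(k,m)$-scheme, every continuous pilot functional and all large $n$,*

$$\sup_{f\in\mathcal F}\|E\tilde f-f\|\geqslant ch^{r},\qquad \sup_{f\in\mathcal F}E\|\tilde f-f\|\geqslant c\left(h^r+\sqrt{\frac{\log n}{nh}}\right). \tag{2.4}$$

*Proof.* See Appendix A.4. □

The bounds already hold over the polynomial densities in $\mathcal F$, so additional smoothness does not help. Some regularity of the pilot or of the scheme is unavoidable, because the digits of one real number can encode many parameters. Theorem 1 places it on the pilot and lets the scheme depend on $\theta$ arbitrarily. The next theorem places it on the scheme and lets the pilot be arbitrary.

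**Theorem 2.** *Under Assumptions A–D, for every local semialgebraic $(k,m)$-scheme and all large $n$,*

$$\inf_{\hat\theta}\sup_{f\in\mathcal F}E\|\hat f-f\|\geqslant c\left(h^r+\sqrt{\frac{\log n}{nh}}\right), \tag{2.5}$$

*where the infimum is over all pilot estimators.*

*Proof.* See Appendix A.5. □

For the family (1.2), Theorem 2 shows that no pilot estimator, and no kernel or bandwidth allowed by Assumptions C and D, gives a uniform rate faster than $(\log n/n)^{3/7}$.

The pilots considered by Li are derivatives of $f$ and do not depend on $h$. With such pilots, folding a local scheme does not help.

**Proposition 1.** *Under Assumptions A–C, take a local $(k,m)$-scheme and a continuous pilot functional that does not depend on $h$. Then, whatever $m$ is, $\sup_{f\in\mathcal F}\|E\tilde f-f\|\geqslant ch^{2k+1}$ for all small $h$.*

*Proof.* See Appendix A.6. □

### 2.2 Schemes that attain the bounds

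I give three schemes, each with its own target order $r$. In bandwidth units they do not depend on $h$, so I drop that subscript. Each is defined for $|\theta|\leqslant\delta$, where $\delta$ is a small constant. Any other $\theta$ is replaced by its projection onto this ball.

**Scheme I (monotone and unweighted, $r=2k+1$).** Let $Q_\theta(z)=\sum_{j=1}^k\theta_j\min(z,2)^{2j}$. Set $w_\theta=1$ and define $g_\theta$ by

$$g_\theta\big(z-Q_\theta(z)\big)=z+Q_\theta(z),\qquad z\geqslant0. \tag{2.6}$$

This is the classical parametrization of an involution by an even function. A reflection that preserves the mass of a smooth extension of $f$ is an involution, which explains why only about $r/2$ pilots are needed. For $k=1$ and $\theta=hd/2$, the transformation agrees to third order with (1.2) for $A=1$, after returning to the original units.

**Scheme II (folded and weighted, $r=(m+1)k+1$).** Let $T_{m+1}$ be the Chebyshev polynomial of degree $m+1$, and put

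$$\gamma=\cos\frac{\pi}{m+1},\qquad u_m=\frac{1+\gamma}{1-\gamma},\qquad W(z)=1+T_{m+1}\big(\gamma-(1-\gamma)z\big),\qquad B(z)=\frac{W'(z)}z.$$

For $u\in[0,u_m]$, let $g(u)\in[0,1]$ solve $W(-g(u))=W(u)$. With $\Theta(t)=\sum_{j=1}^k\theta_jt^{j-1}$, set

$$w_\theta(u)=\left|\frac{B(u)}{B(-g(u))}\right|\frac{1-u\,\Theta(W(u))}{1+g(u)\,\Theta(W(u))}. \tag{2.7}$$

For $u>u_m$, set $g(u)=g(u_m)$ and $w_\theta(u)=0$.

For example, when $k=1$ and $m=2$, the scheme on $0\leqslant u\leqslant3$ is

$$g(u)=\frac{u-3+\sqrt{3(3-u)(1+u)}}2,\qquad w_\theta(u)=\frac{|2-u|}{2+g(u)}\cdot\frac{1-\theta u}{1+\theta g(u)}.$$

Up to $O(h^4)$, its pilot is

$$\frac{6hf'(0)+f(3h)-f(0)}{6f(0)+3f(3h)}.$$

**Scheme III (unweighted, one pilot, any $r\geqslant2$, with $m=2r-1$).** For a large constant $R$ and $s\in[0,1]$, consider the intervals

$$I_0(s)=[0,b_0(s)],\qquad I_l(s)=\left[Rl-\tfrac12b_l(s),\,Rl+\tfrac12b_l(s)\right],\quad 1\leqslant l<r.$$

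Appendix A.7 constructs increasing lengths $b_l$, depending on $\theta$, such that $b_l(0)=0$ and

$$\sum_{l=0}^{r-1}\int_{I_l(s)}p=\int_{-s}^0p+s\left[\frac1r\sum_{l=0}^{r-1}p(Rl)-(1+\theta)p(0)\right]\quad\text{for all }p\in\mathcal P_{r-1}. \tag{2.8}$$

Set $w_\theta=1$. Let $g_\theta(u)$ be the least $s$ with $u\in\bigcup_lI_l(s)$, or $1$ if there is none.

**Lemma 4.** *Under Assumption C, each of Schemes I–III has the following properties.*

*(a) It has the stated number of monotone pieces and is local and semialgebraic. Moreover, $w_\theta(u)K(x+g_\theta(u))$ is Lipschitz in $\theta$, uniformly in $x,u\geqslant0$.*

*(b) There is a bounded Lipschitz map $\Phi$ on $\{p\in\mathcal P_{r-1}:p(0)=1\}$ with the following property. For each fixed $M$ and all small $h$, if $p(0)=1$, $|p_j|\leqslant Mh^j$ for $j\geqslant1$, and $\theta=\Phi(p)$, then*

$$\sup_{x\geqslant0}\left|\int_0^\infty w_\theta(u)K(x+g_\theta(u))p(u)\,du-\int_0^1K(x+s)p(-s)\,ds\right|\leqslant Ch^r, \tag{2.9}$$

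*where $C$ may depend on $M$ but not on $p$.*

*Proof.* See Appendix A.7, which gives $\Phi$ explicitly. □

Let $\rho=\min(\beta,r)$, and let $e_0,e_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. Define

$$t_f(u)=\sum_{j<\rho}\frac{f^{(j)}(0)}{j!}(hu)^j,\qquad \hat t(u)=\frac1{nh}\sum_{i=1}^nI(0\leqslant X_i\leqslant h)\sum_{j<\rho}e_j(X_i/h)e_j(u).$$

The pilot functional and its estimator are

$$\theta_h(f)=\Phi\big(t_f/f(0)\big),\qquad \hat\theta=\Phi\big(\hat t/\hat t(0)\big), \tag{2.10}$$

with $\hat\theta=0$ if $\hat t(0)\leqslant0$. The functional is continuous.

**Theorem 3.** *Let Assumptions A–D hold, and let $K$ have order at least $\rho$. For each of Schemes I–III with the pilots (2.10), and for all large $n$,*

$$\sup_{f\in\mathcal F}\|E\tilde f-f\|\leqslant Ch^\rho,\qquad \sup_{f\in\mathcal F}\left(E\|\tilde f-f\|+E\|\hat f-f\|\right)\leqslant C\left(h^\rho+\sqrt{\frac{\log n}{nh}}\right). \tag{2.11}$$

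*Proof.* See Appendix A.8. □

When $\beta\geqslant r$ and $K$ has order at least $r$, Scheme II shows that Theorems 1 and 2 are sharp for every $k$ and $m$. Scheme I is a feasible estimator of the kind Li asked for, and it needs no secondary bandwidth. Its $j$th pilot is $h^{2j-1}$ times a functional free of $h$ when $h$ is small, so it also attains the bound of Proposition 1.

The minimax uniform rate over $\mathcal F$ is $(\log n/n)^{\beta/(2\beta+1)}$ (Khas'minskii, 1979). The results above determine when reflection reaches it.

**Corollary 1.** *Let Assumptions A–C hold, let $K$ have order at least $\beta$, and let $k,m\geqslant1$. Some local semialgebraic $(k,m)$-scheme, with some pilot estimator and some bandwidth satisfying Assumption D, achieves*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|=O\left((\log n/n)^{\beta/(2\beta+1)}\right)$$

*if and only if $(m+1)k\geqslant\beta-1$.*

*Proof.* For sufficiency, apply Theorem 3 to Scheme II with $h=(\log n/n)^{1/(2\beta+1)}$. For necessity, apply Theorem 2 and note that $h^r+\sqrt{\log n/(nh)}\geqslant(\log n/n)^{r/(2r+1)}$ for every $h$. □

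## 3 Conclusion

Under the stated regularity conditions, a nonnegatively weighted reflection with $k$ pilots and $m$ monotone pieces has best bias order $(m+1)k+1$. Li's expectation that higher orders need more pilot information is thus correct for monotone transformations, and for local schemes whose pilots are free of the bandwidth. In both cases each pilot gains two orders. The expectation fails when the transformation may fold and the pilot may depend on the bandwidth.

These results concern rates, and I have not optimized constants. Orders above two require a kernel with negative values, so the estimate itself can then be negative. The exact order for unweighted schemes with $m\geqslant2$ also remains open. With one pilot, Theorems 1 and 3 show that the least number of monotone pieces giving order $r$ without weights lies between $r-2$ and $2r-1$.

## A Proofs

### A.1 Proof of Lemma 1

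Put $\kappa(t)=K(1-t)$ for $t\in[0,\eta]$. Since $\kappa^{(q)}(0)\neq0$, the Volterra equation of the second kind

$$\kappa^{(q)}(0)\tau(t)+\int_0^t\kappa^{(q+1)}(t-v)\tau(v)\,dv=\frac{d^{q+1}}{dt^{q+1}}\psi_i(\eta-t)$$

has a continuous solution $\tau$ on $[0,\eta]$. The left side is the $(q+1)$th derivative of $\int_0^t\kappa(t-v)\tau(v)\,dv$. Both this integral and $\psi_i(\eta-t)$ vanish at $t=0$ together with their first $q$ derivatives, so they are equal.

Taking $\sigma_i(x)=\tau(x-1+\eta)$ and $s=\eta-t$ proves the first claim for $s\leqslant\eta$. For $s>\eta$ both sides of the claim vanish.

Now extend $f$ to $\mathbb R$ as a polynomial. The moment conditions give $f(hx)=\int_{\mathbb R}K(x-u)f(hu)\,du$. Since $1/h>2$, it follows for $x\in[0,1]$ that

$$Ef_{n,\theta}(hx)-f(hx)=\int_0^{1/h}w_{\theta,h}(u)K(x+g_{\theta,h}(u))f(hu)\,du-\int_0^1K(x+s)f(-hs)\,ds.$$

Integration against $\sigma_i$ gives (2.3). □

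### A.2 Proof of Lemma 2

Fix a unit vector $\alpha\in\mathbb R^{k+1}$ and put $\psi=\sum_i\alpha_i\psi_i$. There is a function $\varsigma:[0,\infty)\to\{-1,1\}$ that switches value at most $k$ times and satisfies $\varsigma\psi\geqslant0$. Define

$$\chi(u)=\begin{cases}\varsigma(g_{\theta,h}(u)),&u\geqslant0,\\-\varsigma(-u),&u<0.\end{cases}$$

By continuity, $g_{\theta,h}$ is monotone on the closure of each of its pieces, so $\chi$ switches at most $k$ times on each closure. It also switches at most $k$ times on $(-\infty,0)$ and at most once at $0$. The total is at most $mk+k+1=r$.

Take the product of one linear factor for each switch, vanishing at the location of that switch. After normalizing and choosing the sign, this gives $p\in\mathbb S$ with $p\chi\geqslant0$ on $\mathbb R$. Hence $\psi(g_{\theta,h}(u))p(u)\geqslant0$ for $u\geqslant0$, and $-\psi(s)p(-s)\geqslant0$ for $s>0$. Because the weight is nonnegative,

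$$\alpha\cdot\Lambda_{\theta,h}p\geqslant\int_0^\eta|\psi(s)|\,|p(-s)|\,ds.$$

The right side is a continuous, strictly positive function of the unit vectors $\alpha$ and $p$. Let $c_1>0$ be its minimum. Then $|\Lambda_{\theta,h}^{\top}\alpha|\geqslant c_1$ for every unit $\alpha$, which is the assertion. □

### A.3 Proof of Lemma 3

I use the waist theorem (Gromov, 2003; Memarian, 2011, Theorem 1). It states that every continuous map from the $r$-dimensional unit sphere to $\mathbb R^k$, with $k\leqslant r$, has a fibre whose $\zeta$-neighbourhood has at least the volume of the $\zeta$-neighbourhood of an equatorial $(r-k)$-sphere, for every $\zeta>0$.

Let $\vartheta^{-1}(y)$ be such a fibre. For $\zeta\leqslant1$, its $\zeta$-neighbourhood has uniform probability at least $c\zeta^k$.

Suppose that $|\Lambda_{\vartheta(p),h}(p^0+\epsilon p)|<c_1\zeta\epsilon$ for all $p\in\mathbb S$. Any two points $p,p'$ of the fibre then satisfy $|\Lambda_{y,h}(p-p')|\leqslant2c_1\zeta$. Let $\Pi$ be the orthogonal projection onto $(\ker\Lambda_{y,h})^\perp$. By Lemma 2, $\Pi$ has rank $k+1$ and $|\Pi(p-p')|\leqslant2\zeta$. Thus $\Pi$ maps the $\zeta$-neighbourhood of the fibre into a ball of radius $3\zeta$.

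The image under $\Pi$ of the uniform distribution on $\mathbb S$ has density proportional to $(1-|v|^2)^{(r-k-2)/2}$ on the unit ball. This density is bounded, since $r\geqslant2k+1\geqslant k+2$. Therefore

$$c\zeta^k\leqslant C\zeta^{k+1},$$

with constants depending only on $k$ and $r$. Fix $\zeta$ so small that this inequality fails, and take $c_2=c_1\zeta$. □

### A.4 Proof of Theorem 1

The reflected term in (2.1) vanishes for $x\geqslant h$. The first two steps use only such $x$, so they apply to every pilot, random or not.

*Step 1: the stochastic error.* Let $J=\lfloor1/(8h)\rfloor$, and let $Y_j$ be the value of the estimator at $x_j=4jh$ for $1\leqslant j\leqslant J$. Put

$$\phi(u)=I(|u|\leqslant1)-I(1<|u|<2),\qquad \zeta^2=\frac{\log J}{8nh}.$$

Assumption D gives $\zeta\to0$. Let $\mathbb P_0$ be the law of the sample under the uniform density on $[0,1]$, which belongs to $\mathcal F$. Let $\mathbb P_j$ be its law under the auxiliary density $1+\zeta\phi((\cdot-x_j)/h)$ on $[0,1]$.

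Under $\mathbb P_j$, the variable $Y_j$ has mean $1+\zeta$ and variance at most $C/(nh)$. By Chebyshev's inequality, the event $\{\max_j|Y_j-1|\geqslant\zeta/2\}$ has probability at least $1-C/\log J$ under $\bar{\mathbb P}=J^{-1}\sum_j\mathbb P_j$. The perturbations live on disjoint intervals, so

$$E_0\left(\frac{d\bar{\mathbb P}}{d\mathbb P_0}-1\right)^2=\frac{(1+4h\zeta^2)^n-1}J\leqslant J^{-1/2}.$$

The same event therefore has $\mathbb P_0$-probability tending to one. The maximal risk $\mathcal R_n$ over $\mathcal F$ consequently satisfies

$$\mathcal R_n\geqslant c\sqrt{\log(1/h)/(nh)}. \tag{A.1}$$

If $h\leqslant n^{-1/(4r)}$, then $\log(1/h)\geqslant(\log n)/(4r)$. Otherwise $h^r\geqslant\sqrt{\log n/(nh)}$ for large $n$. So the risk bound follows once $\mathcal R_n\geqslant ch^r$ is known. By Jensen's inequality, a bias bound suffices.

*Step 2: kernels of low order.* Suppose that $\int u^\nu K(u)\,du\neq0$ for some $1\leqslant\nu\leqslant r$, and take the least such $\nu$. For a small fixed $\epsilon_0$, the density on $[0,1]$ proportional to $1+\epsilon_0x^\nu$ lies in $\mathcal F$. Its bias at $x=1/4$ is a fixed nonzero multiple of $h^\nu\geqslant h^r$. I may therefore assume that $K$ has order at least $r+1$.

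*Step 3: the boundary bias.* For $p\in\mathcal P_r$ with $|p|\leqslant1$, define

$$f_{h,p}(x)=Z_{h,p}^{-1}\left[1+\epsilon_0h^rp(x/h)\right]I(0\leqslant x\leqslant1), \tag{A.2}$$

where $Z_{h,p}$ is the normalizing constant. The coefficients of $h^rp(x/h)$ are at most one in absolute value. For a small fixed $\epsilon_0$, all these densities thus belong to $\mathcal F$, and $Z_{h,p}\in[1/2,2]$.

With $a_h=1/(\epsilon_0h^r)$, one has $f_{h,p}(hu)=\epsilon_0h^rZ_{h,p}^{-1}(a_h+p(u))$ on $[0,1/h]$. Lemma 1 gives

$$\|Ef_{n,\theta}-f_{h,p}\|\geqslant ch^r\left|\Lambda_{\theta,h}(a_h+p)\right|.$$

The map $\vartheta(p)=\theta_h(f_{h,p})$ is continuous on $\mathbb S$. Lemma 3, with $p^0=a_h$ and $\epsilon=1$, completes the proof. □

### A.5 Proof of Theorem 2

By Steps 1 and 2 of Appendix A.4, it suffices to prove $\mathcal R_n\geqslant ch^r$ when $K$ has order at least $r+1$.

*Step 1: a density for which every parameter value fails.* Put

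$$V(h,p,\theta)=|\Lambda_{\theta,h}(a_h+p)|.$$

The integrands in (2.2) are semialgebraic. Parameterized integrals of such functions are finite sums of products of globally subanalytic functions and their logarithms (Cluckers and Miller, 2011, Theorem 1.3). Hence $V$ is definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller, 1994).

I use three facts about this structure (van den Dries, 1998, Chapters 6, 3 and 4, respectively):

1. A definable family of nonempty sets has a definable selection.
2. A definable map on an open set is continuous outside a definable set of smaller dimension.
3. Every nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

By the first fact, there is a definable map $\vartheta$ on $(0,1/2)\times\{|p|<1\}$ such that

$$V(h,p,\vartheta(h,p))\leqslant\inf_\theta V(h,p,\theta)+h.$$

Its domain has dimension $r+2$. Its set $S$ of discontinuities thus has dimension at most $r+1$, and $\overline S\setminus S$ has dimension at most $r$. The set $\{0\}\times\{|p|<1\}$ has dimension $r+1$ and is disjoint from $S$. It therefore contains a point $(0,p^*)$ outside $\overline S$.

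It follows that, for some fixed $\epsilon>0$, the map $\vartheta$ is defined and continuous on $(0,\epsilon)\times\{|p-p^*|\leqslant\epsilon\}$. Apply Lemma 3 with $p^0=a_h+p^*$ to the map $p\mapsto\vartheta(h,p^*+\epsilon p)$. For each small $h$, this yields a polynomial $p^h$ with $|p^h|<1$ and

$$\inf_\theta V(h,p^h,\theta)\geqslant c_2\epsilon-h\geqslant c. \tag{A.3}$$

*Step 2: noise cannot cancel this bias.* Draw the sample from $f=f_{h,p^h}$, and put

$$G_i(\theta)=\int_{1-\eta}^1\sigma_i(x)\left[f_{n,\theta}(hx)-Ef_{n,\theta}(hx)\right]dx.$$

The unreflected part of $G_i$ does not depend on $\theta$ and has variance at most $C/(nh)$. The reflected part is $h^{-1}$ times the centered sample mean of the function

$$y\mapsto I(0\leqslant y\leqslant1)\,w_{\theta,h}(y/h)\,\psi_i(g_{\theta,h}(y/h)).$$

These functions form a semialgebraic family. They are therefore jointly Borel, and their subgraphs form a VC class with index bounded independently of $h$ (van den Dries, 1998, Chapter 5). By locality, they have the envelope $F(y)=CI(0\leqslant y\leqslant Uh)$.

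For such a class, the expected supremum of the absolute centered sample means is at most $C\sqrt{EF^2(X_1)/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus

$$E\sup_\theta|G_i(\theta)|\leqslant C/\sqrt{nh}.$$

By (2.3) and (A.3), every realization of $\hat\theta$ satisfies

$$\|\hat f-f\|\geqslant ch^r-C\sum_{i=0}^k\sup_\theta|G_i(\theta)|.$$

Hence $\mathcal R_n\geqslant ch^r-C/\sqrt{nh}$. By (A.1), the subtracted term is at most $\mathcal R_n$ for large $n$, so $2\mathcal R_n\geqslant ch^r$. None of the constants depends on $\hat\theta$. □

### A.6 Proof of Proposition 1

Use Lemma 1 and Step 2 of Appendix A.4 with $r=2k+1$. Neither relies on the value of $m$. I may then assume that $K$ has order at least $2k+2$.

The odd polynomials in $\mathcal P_{2k+1}$ form a space of dimension $k+1$. By the Borsuk–Ulam theorem, there is a unit odd polynomial $p$ for which the two densities $f_\pm=(1\pm\epsilon_0p)/Z_\pm\in\mathcal F$ on $[0,1]$ have the same pilot $\theta$. This polynomial does not depend on $h$.

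Choose the sign of $p$ so that its lowest nonzero coefficient is positive. For small $h$, one then has $p(hu)\geqslant c(hu)^{2k+1}$ on $[0,\max(U,1)]$. By locality, the first integral in (2.2) is nonnegative when applied to $p(h\,\cdot)$. Since $p$ is odd,

$$\big(\Lambda_{\theta,h}p(h\,\cdot)\big)_0\geqslant\int_0^\eta\psi_0(s)p(hs)\,ds\geqslant ch^{2k+1}.$$

Finally, $2\epsilon_0p=Z_+f_+-Z_-f_-$. By (2.3), the bias under $f_+$ or under $f_-$ has norm at least $ch^{2k+1}$. □

### A.7 Proof of Lemma 4

In each case I construct a map $\Phi$ that is smooth near the constant polynomial $1$ and satisfies $\Phi(1)=0$. Composing it with the projection onto a small ball around $1$ makes it Lipschitz and bounded by $\delta$. For small $h$, this does not change its value at the polynomials in (b). Let $\Delta(x)$ denote the difference of integrals in (2.9).

**Scheme I.** Choose $\delta$ so that $Q_\theta$ has Lipschitz constant at most $1/2$. Both maps $z\mapsto z\pm Q_\theta(z)$ then have slopes in $[1/2,3/2]$. Hence $g_\theta$ is continuous, increasing and uniformly Lipschitz in $\theta$, and $g_\theta(u)\geqslant u/3$. Its definition is semialgebraic. This proves (a).

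Let $P(u)=\int_0^up$ and $Q(z)=\sum_j\theta_jz^{2j}$, and define the even polynomial

$$H(z)=P(z-Q(z))+P(-z-Q(z)).$$

Substitute $u=z-Q_\theta(z)$ and $s=z+Q_\theta(z)$ in the two integrals. Since $z+Q_\theta(z)\geqslant1$ for $z\geqslant2$,

$$\Delta(x)=\int_0^2K(x+z+Q(z))H'(z)\,dz.$$

Because $p(0)=1$, the coefficient of $z^{2j}$ in $H$, for $1\leqslant j\leqslant k$, equals $-2\theta_j$ plus a polynomial in the coefficients of $p$ and in $\theta_1,\ldots,\theta_{j-1}$. Setting these $k$ coefficients to zero defines $\theta=\Phi(p)$ recursively. The first two components are

$$\Phi_1=\frac{p_1}2,\qquad \Phi_2=\frac{p_1^3}8-\frac{p_1p_2}2+\frac{p_3}4.$$

Give $p_i$ weight $i$ and $\theta_j$ weight $2j-1$. The corresponding rescaling by $\lambda$ sends $H(z)$ to $H(\lambda z)/\lambda$, so the coefficient of $z^l$ in $H$ has weight $l-1$. By induction, $\Phi_j$ has weight $2j-1$ and is $O(h^{2j-1})$.

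Since $H(0)=0$, the surviving coefficients of $H$ have $l\geqslant2k+2$. They are therefore $O(h^{2k+1})$, which proves (b).

**Scheme II.** The identity $T_{m+1}(\cos a)=\cos((m+1)a)$ shows that $[-1,u_m]$ splits into $m+1$ intervals, each mapped strictly monotonically onto $[0,2]$ by $W$. The first interval is $[-1,0]$. Thus $g$ is continuous and has $m$ monotone pieces on $[0,u_m]$, each with image $[0,1]$.

The zeros of $W'$ are simple and the smallest is $0$. So $B$ is a polynomial with no zero on $[-1,0]$. Choose $\delta$ so that $u_m|\Theta|\leqslant1/2$ on $[0,2]$. Then $w_\theta$ is nonnegative, uniformly bounded and uniformly Lipschitz in $\theta$, and (a) follows.

For $s\in(0,1)$, put $t=W(-s)$. The roots of $W(z)=t$ are

$$z_0=-s<0<z_1<\cdots<z_m,$$

and $z_1,\ldots,z_m$ are the solutions of $g(u)=s$. Differentiating $W(-g(u))=W(u)$ gives $|B(u)/B(-g(u))|=|g'(u)|\,g(u)/u$ inside each piece. Changing variables on each piece now yields

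$$\Delta(x)=\int_0^1K(x+s)\frac{s}{1+s\Theta(t)}H(t)\,ds,\qquad H(t)=\sum_{l=0}^m\left(\frac1{z_l}-\Theta(t)\right)p(z_l). \tag{A.4}$$

Here the term $l=0$ produces the second integral in (2.9).

Because $W'(0)=0$, one has $\sum_l1/z_l=-W'(0)/(W(0)-t)=0$. With $S_i(t)=\sum_lz_l^i$, it follows that $H=N-\Theta D$, where

$$N(t)=\sum_{i\geqslant1}p_iS_{i-1}(t),\qquad D(t)=\sum_{i\geqslant0}p_iS_i(t).$$

The first $m$ elementary symmetric functions of the roots do not depend on $t$, and the last is affine in $t$. By Newton's identities, $S_i$ is a polynomial in $t$ of degree at most $i/(m+1)$. Writing $[t^j]$ for the coefficient of $t^j$, I obtain

$$[t^j]N=O\big(h^{(m+1)j+1}\big),\qquad [t^j]D=O\big(h^{(m+1)j}\big),\qquad D(0)=m+1+O(h).$$

Define $\Phi(p)$ by taking $\Theta$ to be the Taylor polynomial of $N/D$ of degree $k-1$ at $t=0$. Induction on $j$ gives $[t^j]\Theta=O(h^{(m+1)j+1})$. Hence $[t^j]H$ is zero for $j<k$ and is $O(h^{(m+1)j+1})$ for $j\geqslant k$.

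The degree of $H$ is bounded, so $H=O(h^{(m+1)k+1})$ on $[0,2]$. Now (A.4) proves (b).

**Scheme III.** First take $R=1$ in (2.8), write $b_l=s\lambda_l$, and divide by $s$. For $p=1,u,\ldots,u^{r-1}$, this gives $r$ polynomial equations in $(s,\theta,\lambda_0,\ldots,\lambda_{r-1})$. At $s=\theta=0$ they reduce to

$$\sum_l\lambda_lp(l)=\frac1r\sum_lp(l).$$

The solution is $\lambda_l=1/r$, and the Jacobian in $\lambda$ is an invertible Vandermonde matrix. The implicit function theorem gives smooth solutions $\lambda_l(s,\theta)$ for $|s|,|\theta|\leqslant\delta$. They are semialgebraic, being the unique solutions of polynomial equations in a box. Shrink $\delta$ so that $\delta\leqslant1/4$ and $\partial_s(s\lambda_l)\in[1/(2r),2/r]$.

Now put $R=1/\delta$ and $b_l(s)=s\lambda_l(s/R,\theta)$. Applying the identity just obtained at $s/R$ to $p(R\,\cdot)$ gives (2.8) for $s\in[0,1]$. The intervals are disjoint, since $b_l\leqslant1$ and $R\geqslant4$.

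The function $g_\theta$ is continuous. It increases from zero at $0$, has a V-shaped dip to zero at each of $R,\ldots,(r-1)R$, and equals one elsewhere. It thus has $2r-1$ weakly monotone pieces, and the scheme is local. It is uniformly Lipschitz in $\theta$, because each $b_l$ is Lipschitz in $\theta$ and $b_l'\geqslant1/(2r)$. This proves (a).

Take $\Phi(p)=r^{-1}\sum_lp(Rl)-1$. The bracket in (2.8) then vanishes, so

$$\int_{\{g_\theta\leqslant s\}}p=\int_{-s}^0p,\qquad 0\leqslant s<1.$$

The image of $p(u)\,du$ under $g_\theta$ therefore equals $p(-s)\,ds$ on $[0,1)$. Since $K(x+1)=0$ for $x\geqslant0$, it follows that $\Delta=0$. □

### A.8 Proof of Theorem 3

All bounds below are uniform over $\mathcal F$.

*Bias.* Let $f^*$ equal $f$ on $[0,1]$ and equal its Taylor polynomial of degree $\rho-1$ at zero on $[-1,0)$. The $(\rho-1)$th derivative of $f^*$ is Lipschitz. For small $h$ and $0\leqslant hx\leqslant1/2$,

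$$\begin{aligned}E\tilde f(hx)={}&\int K(x-u)f^*(hu)\,du\\&+\left[\int_0^Uw_\theta(u)K(x+g_\theta(u))f(hu)\,du-\int_0^1K(x+s)t_f(-s)\,ds\right],\end{aligned}$$

where $\theta=\theta_h(f)$. The first term is $f(hx)+O(h^\rho)$ by the moment conditions on $K$.

Replacing $f(hu)$ by $t_f(u)$ changes the bracket by $O(h^\rho)$. What remains is $O(h^r)$, by Lemma 4(b) with $p=t_f/f(0)$ and $M=L/c_0$. Hence $\|E\tilde f-f\|\leqslant Ch^\rho$.

*Stochastic error.* The estimator $\tilde f(x)$ is the average of $n$ independent terms. Each is bounded by $C/h$, has variance at most $C/h$, and is Lipschitz in $x$ with constant $C/h^2$. Bernstein's inequality and a union bound over a grid of mesh $n^{-3}$ give

$$E\|\tilde f-E\tilde f\|\leqslant C\left(\sqrt{\frac{\log n}{nh}}+\frac{\log n}{nh}+\frac1{n^3h^2}\right)\leqslant C\sqrt{\frac{\log n}{nh}}.$$

*Pilot estimation.* The polynomial $E\hat t$ is the $L^2[0,1]$ projection of $f(h\,\cdot)$ onto $\mathcal P_{\rho-1}$, so $|E\hat t-t_f|\leqslant Ch^\rho$. Each coefficient of $\hat t$ has variance at most $C/(nh)$.

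Moreover, $|\hat\theta-\theta_h(f)|\leqslant C|\hat t-t_f|$. When $|\hat t-t_f|\leqslant c_0/2$, this holds because $\hat t(0)\geqslant c_0/2$ and $\Phi$ is Lipschitz. Otherwise it holds because $\Phi$ is bounded. Therefore

$$E|\hat\theta-\theta_h(f)|^2\leqslant C\left(h^{2\rho}+\frac1{nh}\right).$$

By Lemma 4(a),

$$\|\hat f-\tilde f\|\leqslant C|\hat\theta-\theta_h(f)|\cdot\frac1{nh}\sum_{i=1}^nI(0\leqslant X_i\leqslant Uh).$$

The last factor has bounded second moment. The Cauchy–Schwarz inequality gives

$$E\|\hat f-\tilde f\|\leqslant C\left(h^\rho+(nh)^{-1/2}\right).$$

Adding the three bounds proves (2.11). □
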